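# Transformers Learn Multi-Concept Prompts up to an Error Floor: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu et al. (NeurIPS 2024) state that a softmax-attention transformer with a ReLU MLP, trained by stochastic gradient descent (SGD) on multi-concept prompts, has 0-1 test loss tending to zero exponentially fast. We show that this theorem is false as stated, so it has no proof at full strength. Gaussian noise imposes a positive error floor. The hypotheses also admit instances on which training never becomes appreciably better than guessing. We then give a short, self-contained proof of a corrected theorem for the same data model, network, loss and step sizes, under stronger hypotheses. For any batch size, the test error falls below a prescribed level and stays there. The number of iterations is logarithmic in the inverse failure probability. With balanced prompts and small noise, the error is exactly zero on an explicit family of test prompts.

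## 1 Introduction

In-context learning (ICL) is the ability of a trained model to answer a query from a few demonstrations. Bu, Huang, Han, Nitanda, Suzuki, Zhang and Wong [1] study it in a model where each word carries several concepts. Their setting combines softmax attention, separately trained query and key matrices, a ReLU layer and the logistic loss. Their main result, Theorem 2, asserts exponential convergence of the 0-1 loss for every prompt length and batch size.

The argument in [1] follows several families of neurons through coupled differential equations, and then compares SGD with its mean. There is a simple reason to doubt the conclusion. With one demonstration, the output does not depend on the query, so the network is right exactly as often as it is wrong.

> **Essential Question.** How much of the exponential convergence theorem is true, and how simply can that part be proved?

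Our contributions are as follows.

1. We disprove the published statement (Theorem 3). The counterexample works for every prompt length, and whether or not a zero output counts as an error.
2. We prove a corrected statement (Theorem 5). **It is weaker than the published claim:** it has an error floor and needs further hypotheses. Theorem 3 shows that changes of both kinds are necessary.
3. The proof tracks two numbers per useful neuron, and then uses one comparison inequality and one descent inequality. It needs no differential equations, no stability estimate and no lemma of [1].

## 2 Related Work

**Exponential Convergence of SGD.** Pillaud-Vivien, Rudi and Bach [2] and Nitanda and Suzuki [3] obtain exponential rates for convex problems with a hard margin. The argument of [1] adapts [3]. We retain their principle that a margin converts concentration into exact classification. Our confinement step is a lock-in argument in the sense of Borkar [4].

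**Training ReLU Networks.** The comparison inequality in Lemma 5 is that of Ji and Telgarsky [5], with weight decay added. Persistence of activations is a familiar device in feature learning [1, 6]. Our control of attention is a lazy-training estimate [7]. Ziyin, Li and Meng [8] show that weight decay can make the origin a bad local minimum of a deep model, and this mechanism drives our counterexample. We have not seen the radial shrinkage of Lemma 6 used elsewhere.

**Theory of Transformers and In-Context Learning.** Li et al. [9] analyze a related attention-MLP classifier under the hinge loss. A sequel to [1] treats a residual architecture trained by gradient descent [10]. The closest work is [1] itself, from which we take the model, the splitting of features into sums and differences, and the truncation of noise. We know of no other proof or correction of its main theorem.

## 3 Problem Setup

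**Notations.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $u,q$ for the feature lengths $\|\mathbf u\|,\|\mathbf q\|$ of [1], and $d=\max(d_{\mathcal X},d_{\mathcal Y})$.

### 3.1 Data Distribution

**Definition 1 (Dictionaries).** Concept $k\in[K_1]$ has word features $\boldsymbol\mu_k^\pm=\boldsymbol a_k\pm\boldsymbol b_k\in\mathbb R^{d_{\mathcal X}}$ of length $u$ and label features $\boldsymbol q_k^\pm=\boldsymbol c_k\pm\boldsymbol d_k\in\mathbb R^{d_{\mathcal Y}}$ of length $q$. For constants $\kappa_x,\kappa_y\in(0,1)$,
$$0<\boldsymbol\mu_k^+\cdot\boldsymbol\mu_k^-\le\kappa_xu^2,\qquad 0<\boldsymbol q_k^+\cdot\boldsymbol q_k^-\le\kappa_yq^2 .$$
There are also $K-2K_1$ irrelevant concepts, each with one word feature of length $u$ and label feature $0$. Features of different concepts are orthogonal.

Consequently $\boldsymbol a_k\perp\boldsymbol b_k$, $\boldsymbol c_k\perp\boldsymbol d_k$, $\|\boldsymbol b_k\|^2\ge(1-\kappa_x)u^2/2$ and $\|\boldsymbol d_k\|^2\ge(1-\kappa_y)q^2/2$.

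**Definition 2 (Prompt distribution $\mathcal D_S$).** Draw a class $(k,e)$ uniformly from $[K_1]\times\{\pm1\}$. Independently draw signs $e_1,\dots,e_L$, and set $e_{L+1}=e$. The word $x_l$ and label $y_l$ contain $\boldsymbol\mu_k^{e_l}$ and $\boldsymbol q_k^{e_l}$. Each of the $K-2$ word-label feature pairs outside concept $k$ is added independently with probability $1/K$; we call these *extra features*. Every word and label receives independent $\mathcal N(0,\sigma_\xi^2I)$ noise. The prompt is $S=(x_1,y_1,\dots,x_L,y_L,x_{L+1})$ and its target is $e$.

The signs in [1] are fair. We cover both *independent* signs and *balanced* signs, meaning a uniformly random arrangement of $L/2$ signs of each kind.

### 3.2 Transformer Model

The trainable weights are $\Psi=(W_Q,W_K,W_O)$, and $W_O$ has rows $w_1,\dots,w_m$. The output is
$$p=\operatorname{softmax}\big((x_l^\top W_K^\top W_Qx_{L+1})_{l\le L}\big),\qquad v=\sum_{l\le L}p_ly_l,\qquad f=g(v)=\sum_i rs_i\,(w_i\cdot v)_+ .$$
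The $s_i$ are independent fair signs, fixed during training. The main text of [1] uses $r=1$ and its appendix uses $r=1/m$. We allow any $r>0$.

**Training Setting.** Let $\ell(z)=\log(1+\exp(-z))$. With a fresh batch $\mathcal B_t$ of $B$ prompts,
$$\Psi_{t+1}=\Psi_t-\eta_tG_t,\qquad G_t=\frac1B\sum_{S\in\mathcal B_t}\nabla_\Psi\ell(ef)+\lambda\Psi_t,\qquad \eta_t=\frac2{\lambda(\gamma+t)} .$$
The ReLU derivative at zero is $0$. We study the whole trajectory, without early stopping.

**Initialization Setting.** Initially $W_Q=W_K=\sigma_0I$, and $W_O$ has independent $\mathcal N(0,\sigma_1^2)$ entries. Throughout, $\sigma_0,\sigma_1,\sigma_\xi>0$, $\gamma>2$ and $\delta\in(0,1/2)$.

**Testing Setting.** As in [1], $L^{0-1}_{\mathcal D^*}(\Psi)=\mathbb P_{\mathcal D^*}(ef<0)$. Our upper bounds also hold when $f=0$ counts as an error.

## 4 Theoretical Results

We first restate the published result. It concerns iterations up to a horizon
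$$T^*=\Omega\big(\sigma_0^{-1}\sigma_1^{-1}\lambda^{-2}K_1q^2((L-1)u^2+1)\log(1/\varepsilon)\big).$$

**Condition 1 (from [1]).** For a large constant $C$, and with $w^*=\tanh(\sigma_0^2(1-\kappa_x)^2u^4/4)$:

1. $d_{\mathcal X},d_{\mathcal Y}\ge\max\{C\log(KLBT^*/\delta),K\}$, $d_{\mathcal Y}\ge C\log(m/\delta)$ and $m\ge C\log(K/\delta)$.
2. $\gamma\ge C\max\{q^2/(mK_1\lambda),10/\lambda\}$ and $\lambda\le\min\{(Cq\log(Km/\delta))^{-1},2/(C\sigma_0u^2)\}$.
3. $K\ge\max\{CK_1,Cu/(\sigma_\xi\sqrt{d_{\mathcal X}})\}$.
4. $\sigma_\xi\le\min\{\lambda m/(Cu\sqrt{qd_{\mathcal X}}),q/(C\sqrt{d_{\mathcal Y}})\}$.
5. $\sigma_0\le\frac1{Cu}\sqrt{\frac1K\log\big(\frac{u^2}{\lambda K_1}\log\frac{q^2}{m\lambda K_1}\big)}$ and $\sigma_1\le\min\Big\{\frac{K_1}{C\sigma_0u^4q\sqrt{\log(5Km/\delta)}},\frac{w^{*2}}{Cm^{3/2}q}\Big\}$.

**Claim 2 (Theorem 2 of [1]).** *Assume Condition 1 and put*
$$\nu=\min\Big\{\tfrac{2\sqrt2\sigma_1}{1+\kappa_y},\ \sigma_0(1-\kappa_x)\exp\big(-\sigma_1^2u^4\log(5Km/\delta)\coth(\sigma_0^2u^2/2)\big)\Big\}.$$
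*For every $\varepsilon>0$ there are $C_1,C_2>0$ such that, with probability at least $1-\delta$,*
$$L^{0-1}_{\mathcal D^*}(\Psi_T)\le\exp\Big(-\frac{C_2\nu^2m\lambda^2(\gamma+T)}{K_1q^2((L-1)u^2+1)}\Big)\tag{1}$$
*for $T\ge\hat T=C_1\sigma_1m\lambda K_1\gamma\sqrt{(1+\kappa_y)\log(5Km/\delta)}/(w^{*2}(1-\kappa_y)q)$. In particular, the loss reaches $\varepsilon$.*

**Theorem 3 (Failure of Claim 2).**

**(a)** *Let $B<d_{\mathcal Y}$. Let the test prompt be $Z+\xi$, where $(Z,e)$ has any law with $\|Z\|\le D$ and $e$ fair, and $\xi\sim\mathcal N(0,\sigma_\xi^2I)$ is independent. Almost surely, for every $t$,*
$$L^{0-1}_{\mathcal D^*}(\Psi_t)\ge\tfrac1{16}\exp(-D^2/\sigma_\xi^2).$$

**(b)** *Fix $C,K_1,L,B,\delta,\kappa_x,\kappa_y$, either sign law, and either normalization of $r$. For all large $d$ there is an instance satisfying Condition 1 with $\varepsilon=\exp(-d^2)$ in which, almost surely, no iterate has $L^{0-1}_{\mathcal D_S}\le\varepsilon$. Moreover, with probability $1-O(d^{-2})$, every iterate satisfies*
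$$\mathbb P_{\mathcal D_S}(ef>0)\le\tfrac12+O(d^{-1/2}),$$
*although the Bayes error is at most $2K_1/K+o(1)$.*

A correct theorem must therefore allow a floor and exclude very small $\sigma_0$. Fix an error level $\theta\in(0,1/2)$ and define
$$\rho=\tanh\frac{(1-\kappa_x)\sigma_0^2u^2}4,\qquad H=1+\sigma_0^2u^2,\qquad\Gamma=rq\sqrt m,$$
$$A=\frac{200\log(32/\theta)}{(1-\kappa_y)\rho},\qquad\tau=\frac{64K_1A^2}\theta .$$
Let $\psi_L$ be the probability that fewer than $(1-\rho)L/2$ demonstrations have sign $e$. It is $0$ for balanced signs. For independent signs it is at most $\exp(-L\rho^2/2)$, by Hoeffding's inequality. All perturbations are collected in one number,
$$\phi=\psi_L+L^2H\Big(\frac{K_1}K+\frac{\sigma_\xi\sqrt d}{\min(u,q)}+\frac{u^2+\lambda}{\Gamma^2}\Big)+\lambda\sigma_0^2d_{\mathcal X}.$$
Finally, let $P$ be the largest of $K,L,m,d,r,u,q,\lambda,\sigma_0,\sigma_1,\sigma_\xi$ and their reciprocals.

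**Condition 4.** For a large constant $C$ depending only on $\kappa_x,\kappa_y$:

1. $d_{\mathcal X},d_{\mathcal Y}\ge C\log(mLBT^*/(\delta\theta))$ and $m\ge C\log(K/\delta)$.
2. $\phi\le1/(C\tau^6)$.
3. $\sigma_1\le1/(2rmq\sqrt{d_{\mathcal Y}})$.
4. $\gamma\ge P^C$.

Here $T^*$ is any horizon. Item 2 asks for long or balanced prompts, rare extra label features, small noise and weight decay, and an MLP that learns faster than attention. When $r=1$, the last requirement is a lower bound on the width.

**Theorem 5 (Convergence up to a floor).** *Assume Condition 4 and let $T_0=\lceil\tau\lambda\gamma/\Gamma^2\rceil$. With probability at least $1-\delta-6\exp(-\gamma/P^C)$, the following hold for all $T_0\le T\le T^*$.*

**(a)** $L^{0-1}_{\mathcal D_S}(\Psi_T)\le\theta$.

**(b)** *Suppose also that the signs are balanced, $\theta\le\exp(-L-3)/K_1$, and*
$$2\sigma_\xi\sqrt d\le R_0:=\min\Big\{u,\ \frac{1}{2r\sqrt{m/\lambda}\,(1+3uq/\lambda)}\Big\}.$$
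*Then $\Psi_T$ correctly classifies every balanced prompt that has no extra features and whose noise vectors have length at most $R_0$. On balanced prompts with Gaussian noise and no extra features, its error is at most $(2L+1)\exp(-R_0^2/(8\sigma_\xi^2))$.*

**Remark 1 (Comparison with Claim 2).** Taking $\gamma=P^C\log(6/\varepsilon)$ gives failure probability at most $\delta+\varepsilon$, with $T_0=O(\log(1/\varepsilon))$ for fixed $P$ and any batch size. For test laws supported on the bounded-noise prompts of (b), the loss is zero from time $T_0$ on, so (1) holds for every $C_2$. For Gaussian noise, the upper bound in (b) and the lower bound in Theorem 3(a) both have exponent proportional to $\sigma_\xi^{-2}$.

**Remark 2 (Compatibility).** Conditions 1 and 4 can hold together. Take $u=q=r=\sigma_0=1$, balanced signs or a large fixed $L$, and then a large fixed $K$. Put $\lambda=1/(3K_1m)$, $d_{\mathcal X}=d_{\mathcal Y}=\lceil\sqrt m\rceil$, $\sigma_\xi=C/(K\sqrt d)$ and $\sigma_1=m^{-2}$. Let $\gamma=T^*$ be a large fixed power of $m$, and let $m$ be large.

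## 5 Proof Idea

### 5.1 Why the Published Claim Fails

Gaussian noise makes the two classes overlap, which gives the floor. Near the origin, the correlation between output and target is at most cubic in the weights, while the regularizer is quadratic. Condition 1 allows an initialization inside this trap.

The proof in [1] has two corresponding gaps. Its Appendix I treats the mean iterate as gradient descent on noise-free balanced prompts, and replaces the margin of a random test prompt by its mean. Its Appendix J applies co-coercivity, a property of smooth convex functions, to a loss that is not convex in the weights.

### 5.2 Reaching a Small Objective

The initial attention already favors demonstrations with the query's sign. Hence $v$ is close to $\boldsymbol c_k+e\chi\boldsymbol d_k$ for some $\chi\ge\rho$, and this persists until $T_0$. A constant fraction of the neurons stay active on each class. A fixed comparison matrix then has a large margin, which forces some iterate to have a small objective.

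### 5.3 Keeping the Objective Small

The squared step sizes are summable, so SGD can hardly increase a smooth objective. Label noise smooths each ReLU except near $w_i=0$. We remove that singularity by shrinking short rows, in the analysis only. Shrinking changes no activation pattern and has a positive semidefinite Jacobian, so descent is preserved.

## 6 Conclusion

The main theorem of [1] needs both an error floor and stronger hypotheses. With these changes, convergence follows from elementary estimates, and the late training dynamics need not be described. Complete proofs are in Appendices B–E.

## Appendix A. Limitations

Condition 4 is sufficient, and we do not claim it is necessary. It excludes short prompts with independent signs. It makes attention move little before $T_0$, so the theorem does not explain how attention sharpens. The failure probability decays exponentially in $\gamma$, and hence in $T_0$, but it does not keep decaying in $T$ for fixed $\gamma$.

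## Appendix B. Preliminary Lemmas

Besides the inequalities of Markov, Hoeffding and Pinsker, we use two standard facts.

* **Gaussian tail.** If $\xi\sim\mathcal N(0,\sigma^2I_n)$ and $x\ge2\sigma\sqrt n$, then $\mathbb P(\|\xi\|>x)\le\exp(-x^2/(8\sigma^2))$.
* **Pinelis's inequality [11, Theorem 3.5].** Martingale differences $D_t$ in a Euclidean space with deterministic bounds $\|D_t\|\le b_t$ satisfy $\mathbb P(\sup_T\|\sum_{t<T}D_t\|\ge x)\le2\exp(-x^2/(2\sum_tb_t^2))$.

Put $X=\|x_{L+1}\|\max_{l\le L}\|x_l\|$ and $Y=\max_{l\le L}\|y_l\|$.

**Lemma 1.**

1. *Changing $W_K^\top W_Q$ by $E$ changes $p$ by at most $2X\|E\|_{\rm op}$ in $\ell_1$, and $v$ by at most $2XY\|E\|_{\rm op}$.*
2. *The map $g$ is Lipschitz with constant $r\sum_i\|w_i\|\le r\sqrt m\|W_O\|$. Also $\|\nabla_{W_O}f\|\le r\sqrt m\,Y$ and $\|\nabla_{W_Q}f\|\le2XY\|W_K\|_{\rm op}\,r\sum_i\|w_i\|$, and likewise with $Q,K$ exchanged.*
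3. *If $\sigma_\xi\sqrt d\le\min(u,q)$, then $\mathbb E\|x_l\|^2\le4u^2$ and $\mathbb E[XY]\le8Lu^2q$.*

*Proof.* The derivative of softmax in direction $a$ has entries $p_l(a_l-p\cdot a)$, so its $\ell_1$ norm is at most $2\|a\|_\infty$. This and the chain rule give items 1 and 2.

The extra features of a word have mean squared norm at most $u^2(1+1/K)$ and are orthogonal to concept $k$. Thus, given the class, $\mathbb E\|x_l\|^2\le4u^2$, and similarly $\mathbb E\|y_l\|^2\le4q^2$. The query is conditionally independent of the demonstrations, so Cauchy–Schwarz gives item 3. ∎

## Appendix C. Failure of the Published Claim

**Proof of Theorem 3(a).** For nonempty $I\subseteq[m]$ let $w_I=\sum_{i\in I}s_iw_i$. We claim that almost surely no $w_I$ ever vanishes. This holds initially. An update multiplies $w_I$ by $1-\lambda\eta_t\ne0$ and adds a linear combination of the $B$ attention outputs in the batch. Given the past, these outputs have a joint density. Since $B<d_{\mathcal Y}$, their span almost surely misses $w_I$. The claim follows by induction.

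Where the set of active neurons is $I$, we have $g(v)=rw_I\cdot v$. So $g\ne0$ almost everywhere on the half-space $w_1\cdot v>0$. Let $\mathbb P_Z$ be the law of $Z+\xi$ for fixed $Z$. Under $\mathbb P_0$, given the words, $v$ is a centered nondegenerate Gaussian. Hence $\mathbb P_0(f\ne0)\ge1/2$.

The likelihood ratio $d\mathbb P_0/d\mathbb P_Z$ has second moment $\exp(\|Z\|^2/\sigma_\xi^2)$ under $\mathbb P_Z$. By Cauchy–Schwarz, $\mathbb P_Z(E)\ge\exp(-D^2/\sigma_\xi^2)\,\mathbb P_0(E)^2$ for every event $E$. Therefore
$$\mathbb P(ef<0)\ge\tfrac12\exp(-D^2/\sigma_\xi^2)\big[\mathbb P_0(f<0)^2+\mathbb P_0(f>0)^2\big]\ge\tfrac1{16}\exp(-D^2/\sigma_\xi^2).\qquad∎$$

**Proof of Theorem 3(b).** Take $u=q=1$. Fix $K\ge3C^2K_1$, then a large $m$, and set
$$\lambda=\frac1{3K_1m},\qquad d_{\mathcal X}=d_{\mathcal Y}=d,\qquad\sigma_\xi=\frac C{K\sqrt d},$$
$$\sigma_0=d^{-2},\qquad\sigma_1=d^{-9},\qquad\gamma=d^3,\qquad T^*=\lceil\exp\sqrt d\,\rceil .$$
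In this proof, implied constants may depend on everything except $d$. Since $w^*=\Theta(d^{-4})$, substitution verifies Condition 1 for large $d$.

Noise-free prompts have bounded norm, so part (a) bounds every iterate's loss below by $\exp(-O(d))>\varepsilon$. This contradicts Claim 2 for all $C_1,C_2$. For fixed $C_1,C_2$ the contradiction occurs before $T^*$, because $\hat T$ and $1/\nu$ are polynomial in $d$.

*The weights stay small.* All moments of $X$ and $Y$ are $O(1)$. The average $\bar v=L^{-1}\sum_ly_l$ is independent of $e$, so $\mathbb E[e\,g(\bar v)]=0$. Lemma 1 then gives $|\mathbb E[ef]|=O(\|\Psi\|^3)$.

Homogeneity gives $\langle W_O,\nabla_{W_O}f\rangle=f$, and $-z\ell'(z)\le z/2$ for all real $z$. Bounding the two attention gradients by Lemma 1, we obtain
$$-\mathbb E\langle\Psi,\nabla\ell(ef)\rangle\le\tfrac12\mathbb E[ef]+O(\|\Psi\|^3)\le O(\|\Psi\|^3).$$
For $\|\Psi\|^2\le1/d$ and large $d$, this is at most $\lambda\|\Psi\|^2$. Hence, while $\Psi_t$ is in that ball,
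$$\mathbb E\big[\|\Psi_{t+1}\|^2\mid\text{past}\big]\le\|\Psi_t\|^2+O(\eta_t^2).$$
Both $\mathbb E\|\Psi_0\|^2$ and $\sum_t\eta_t^2$ are $O(d^{-3})$. Stop at the first exit and apply Markov's inequality. The probability of ever leaving the ball is $O(d^{-2})$.

*Small weights cannot classify.* Fix $\Psi$ in the ball and condition on everything except the label noise. Put $a=\|p-L^{-1}\mathbf 1\|_2$. Then $v$ and $\bar v$ are isotropic Gaussians. Their means differ by $O(a)$, their variances are $\Theta(1/d)$, and the variance ratio is $1+La^2$. Their relative entropy is thus $O(da^2)$, and their total variation distance is $O(\sqrt d\,a)$. Lemma 1 gives $\mathbb Ea=O(1/d)$, so
$$\mathbb P(ef>0)\le\mathbb P(e\,g(\bar v)>0)+O(d^{-1/2})\le\tfrac12+O(d^{-1/2}).$$

Finally, the query has an extra feature from a relevant concept with probability at most $2K_1/K$. So the rule $\operatorname{sign}(x_{L+1}\cdot\sum_j\boldsymbol b_j)$ has error at most $2K_1/K+o(1)$. ∎

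## Appendix D. Reaching a Small Objective

Assume Condition 4 from now on.

### D.1 Conventions

Constants in $O(\cdot)$ and $\lesssim$ depend only on $\kappa_x,\kappa_y$. We write $\mathrm{poly}$ for a quantity bounded by $P^{O(1)}$. The constant $C$ is chosen last. Dividing labels by $q$ and multiplying $r$ by $q$ leaves training unchanged, so we take $q=1$. The definition of $\tau$ gives $K_1/\rho^2\le\tau$ and $K_1A^2\le\theta\tau$.

**Truncation.** Condition each noise vector on having length at most twice its root mean square length. By the Gaussian tail and Condition 4.1, this can be coupled to change no training prompt before $T^*$, except with probability $\delta/2$. It changes a test prompt with probability at most $\theta/4$.

Below, $\mathbb E$ and $\mathbb P$ refer to one fresh truncated prompt, with the weights held fixed. The noise vectors remain independent, centered and isotropic, with smaller variance, so Lemma 1 still applies. Put
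$$\mathcal R=\mathbb E\,\ell(ef),\qquad F=\mathcal R+\tfrac\lambda2\|\Psi\|^2,\qquad\bar G=\mathbb E\nabla\ell(ef)+\lambda\Psi,\qquad\mathcal K=\{\lambda\|\Psi\|^2\le4\}.$$
Prompts, and stochastic gradients on $\mathcal K$, have norm at most $\mathrm{poly}$.

**Sampling noise.** Let $N_t=(G_t-\bar G(\Psi_t))\mathbf 1\{\Psi_t\in\mathcal K\}$, with $W_O$-component $N_t^O$. We use the three martingales with increments
$$\eta_tN_t,\qquad\eta_t\langle N_t^O,W_O^t-W^*\rangle,\qquad\eta_t\langle N_t,J_t\bar G(\Psi_t)\rangle.\tag{2}$$
The matrix $W^*$, defined in Lemma 5, is fixed at initialization and has norm at most $\mathrm{poly}$. The contraction $J_t$, defined in Appendix E, depends only on $t$ and $\Psi_t$.

Each increment is at most $\mathrm{poly}/(\gamma+t)$. By Pinelis's inequality, all partial sums are at most $P^{-C/4}$, except with probability $6\exp(-\gamma/P^C)$. We work on this event.

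Write $\iota$ for any nonnegative quantity at most $\mathrm{poly}\cdot P^{-C/4}$. This covers the sums of (2) over any interval, and also $\mathrm{poly}/\sqrt\gamma$. Put $\bar\sigma=rm\sigma_1\le1$. Since $\phi\ge1/K$, for large $C$ every $\iota$ below is at most $\bar\sigma\phi$.

**Rescaled neurons.** Put $\omega_i=rmw_i$, $h_t=\Gamma^2\eta_t$ and $\tau_t=\sum_{n<t}h_n$. Then $f=m^{-1}\sum_is_i(\omega_i\cdot v)_+$. Up to sampling noise, $\omega_i$ moves at step $t$ by $h_t$ times the *drift*
$$s_i\,\mathbb E\big[e\,|\ell'(ef)|\,\mathbf 1\{\omega_i\cdot v>0\}\,v\big]-\lambda\Gamma^{-2}\omega_i.\tag{3}$$
For $t<T_0$ we have $t\le\gamma$, so $\Gamma^2/(\lambda\gamma)\le h_t\le2\Gamma^2/(\lambda\gamma)$. Hence $\tau\le\tau_{T_0}\le3\tau$. Let $v_t$ denote the attention output under $\Psi_t$.

### D.2 Initialization

**Lemma 2.** *There is $\chi\in[\rho,1]$, depending only on the class and signs of the prompt, such that $\zeta_t:=v_t-\boldsymbol c_k-e\chi\boldsymbol d_k$ satisfies $\mathbb E\|\zeta_0\|\lesssim\phi$. Also $\mathbb EY\le2$.*

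*With probability at least $1-\delta/2$, all $\|\omega_i^0\|\le1$, and each class $(j,s)$ has at least $m/50$ **good** neurons, meaning*
$$s_i=s,\qquad\omega_i^0\cdot\boldsymbol c_j\ge0,\qquad s\,\omega_i^0\cdot\boldsymbol d_j\ge\bar\sigma\|\boldsymbol d_j\|,\qquad\mathbb E|\omega_i^0\cdot\zeta_0|\le100\bar\sigma\,\mathbb E\|\zeta_0\|.$$

*Proof.* First delete the noise and extra features. If $n$ demonstrations have sign $e$, the attention output is $\boldsymbol c_k+e\chi^\circ\boldsymbol d_k$, where
$$\chi^\circ=\tanh\Big(\sigma_0^2\|\boldsymbol b_k\|^2+\tfrac12\log\frac n{L-n}\Big).$$
Since $\sigma_0^2\|\boldsymbol b_k\|^2\ge2\operatorname{artanh}\rho$, we have $\chi^\circ\ge\rho$ whenever $n\ge(1-\rho)L/2$. Set $\chi=\max(\chi^\circ,\rho)$, so that $\mathbb E|\chi-\chi^\circ|\le2\psi_L$.

Now restore the deleted terms. They change $x_l\cdot x_{L+1}$ by at most $2u^2/K+4\sigma_\xi u$ in mean absolute value. So they change $p$ by $O(\phi)$ in mean $\ell_1$ norm. They also change the $L$ labels by a total mean length $O(\phi)$. This proves the first two assertions.

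The bound on $\|\omega_i^0\|$ follows from the Gaussian tail and Conditions 4.1 and 4.3. The first three requirements for goodness are independent and have joint probability above $0.039$. The fourth fails with probability at most $0.01$ by Markov's inequality, because $\zeta_0$ does not depend on $W_O$. Neurons are independent, so Hoeffding's inequality and a union bound over classes finish the proof. ∎

We work on this event as well.

### D.3 Displacement of the Weights

**Lemma 3.** *For $t\le T_0$,*
$$\|\omega_i^t-\omega_i^0\|\le3\tau_t+\iota,\qquad\mathbb E\|v_t-v_0\|\lesssim\tau\tau_t\phi+\iota,\qquad\lambda\|\Psi_t\|^2\lesssim\tau^2\phi .$$
*In particular, $\mathbb E\|\zeta_t\|\lesssim\tau^2\phi$.*

*Proof.* Assume inductively that at all times before $t$,
$$\|\omega_i\|\le11\tau,\qquad u\|W_Q\|_{\rm op},\ u\|W_K\|_{\rm op}\le2\sqrt H,\qquad\Psi\in\mathcal K.$$
The drift (3) then has norm at most $2+11\tau\phi\le3$. This gives the first bound.

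By Lemma 1, the mean loss gradients in $W_Q$ and $W_K$ have norm $O(\tau Lu\sqrt H)$. Since $\sum_{n<t}\eta_n=\tau_t/\Gamma^2$, either matrix $W$ satisfies
$$u\|W^t-\sigma_0I\|_{\rm op}\lesssim\frac{\tau_t\sqrt H(\tau Lu^2+\lambda)}{\Gamma^2}+\iota\lesssim\frac{\tau\tau_t\phi}{L\sqrt H}+\iota .$$
Thus $u^2\|W_K^\top W_Q-\sigma_0^2I\|_{\rm op}\lesssim\tau\tau_t\phi/L+\iota$ at time $t$. Lemma 1 gives the second bound.

Finally, $\lambda\|\Psi_0\|^2\le2\lambda\sigma_0^2d_{\mathcal X}+\lambda/\Gamma^2\le2\phi$, and
$$\sqrt\lambda\,\|\Psi_t-\Psi_0\|\lesssim\frac{\tau\sqrt\lambda}{\Gamma^2}\big(\Gamma+\tau Lu\sqrt H+\sqrt\lambda\big)+\iota\lesssim\tau\sqrt\phi .$$
This gives the third bound. Since $\tau^2\phi\le1/C$, these estimates restore the inductive assumptions at time $t$. ∎

### D.4 Good Neurons Stay Active

**Lemma 4.** *If neuron $\omega$ is good for $(j,s)$, then for $t\le T_0$,*
$$\mathbb P\big((k,e)=(j,s),\ \omega^t\cdot v_t\le0\big)\lesssim\tau^4\phi .$$

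*Proof.* Write $\omega^t\cdot\zeta_t=\omega^0\cdot\zeta_0+\omega^0\cdot(v_t-v_0)+(\omega^t-\omega^0)\cdot\zeta_t$. Lemmas 2 and 3 give $\mathbb E|\omega^t\cdot\zeta_t|\lesssim\tau^2\phi(\bar\sigma+\tau_t)$. Put $b_t=c(\bar\sigma+\tau_t)/\tau^2$, with a small constant $c$ fixed below. By Markov's inequality,
$$\mathbb P(|\omega^t\cdot\zeta_t|\ge b_t)\lesssim\tau^4\phi/c.\tag{4}$$

Let $\alpha_t=\omega^t\cdot\boldsymbol c_j$ and $\beta_t=s\,\omega^t\cdot\boldsymbol d_j$. On class $(j,\pm s)$ we have $\omega^t\cdot v_t=\alpha_t\pm\chi\beta_t+\omega^t\cdot\zeta_t$. We prove by induction that
$$\rho\beta_t\ge2b_t,\qquad\alpha_t\ge-b_t.\tag{5}$$
Outside the event in (4), these inequalities have two consequences:

* The neuron is active on class $(j,s)$. This is the assertion of the lemma.
* If $\alpha_t\le0$, the neuron is inactive on class $(j,-s)$.

Suppose (5) holds before time $t$.

*The coefficient $\beta$.* By (3), its drift is
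$$\|\boldsymbol d_j\|^2\,\mathbb E\big[\chi|\ell'|\,\mathbf 1\{k=j,\ \omega\cdot v>0\}\big]+O(\tau^2\phi).$$
The first term is always nonnegative. At times $n<t$ with $\tau_n\le1$, all neurons have length at most $5$, so $|f|\le10$ unless $\|\zeta_n\|>1$. Class $(j,s)$ has probability $1/(2K_1)$. For large $C$, the event $\|\zeta_n\|>1$ and the event in (4) remove at most half of this mass. At such times the first term is therefore at least $c'\rho/K_1$, where $c'>0$ depends only on $\kappa_y$. Summing,
$$\rho\beta_t\ge\rho\bar\sigma\|\boldsymbol d_j\|+\frac{c'\rho^2}{K_1}\min(\tau_t,1)-O(\tau^2\phi\,\tau_t)-\iota .$$
We have $\rho\ge\rho^2/K_1\ge1/\tau$ and $\min(\tau_t,1)\ge\tau_t/(3\tau)$. So the right side is at least $2b_t$ if $c$ is small and then $C$ is large.

*The coefficient $\alpha$.* Suppose $\alpha\le0$ at some time before $t$. Weight decay then contributes nonnegatively to its drift. Apart from an error $O(\tau^2\phi)$ from $\zeta$, only activations on class $(j,-s)$ contribute negatively. These lie in the event in (4), so the drift is at least $-O(\tau^4\phi)$.

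If $\alpha_t<0$, sum from the last time $n<t$ with $\alpha_n\ge0$, which exists because $\alpha_0\ge0$. This gives
$$\alpha_t\ge-3h_n-O(\tau^4\phi\,\tau_t)-\iota\ge-b_t,$$
since $h_n\le\iota$ and $\tau^6\phi\le1/C$. ∎

### D.5 Comparison with a Fixed Matrix

**Lemma 5.** *Some $t_0<T_0$ has $F(\Psi_{t_0})\le\theta/4$.*

*Proof.* Let $W^*$ have rows $s_iA(rm)^{-1}\sum_j\boldsymbol d_j$, so that $\Gamma\|W^*\|\le A\sqrt{K_1}$. Let $\Lambda_t$ be the fraction of neurons active on the prompt at time $t$. Then
$$z_t^*:=e\langle\nabla_{W_O}f(\Psi_t),W^*\rangle=A\Lambda_t\Big(\chi\|\boldsymbol d_k\|^2+e\,\zeta_t\cdot\sum_j\boldsymbol d_j\Big).$$
If $\Lambda_t<1/100$, at least half of the good neurons of the prompt's class are inactive. By Lemma 4 and Markov's inequality, this has probability $O(K_1\tau^4\phi)$. The loss $\ell$ is $1$-Lipschitz and $\ell(z)\le\exp(-z)$. Hence
$$\mathbb E\,\ell(z_t^*)\le\exp\Big(-\frac{A\rho(1-\kappa_y)}{200}\Big)+O\big(K_1\tau^4\phi+A\sqrt{K_1}\,\tau^2\phi\big)\le\frac\theta{32}+O(\theta\tau^5\phi).$$

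Convexity of $\ell$ and the identity $\langle\nabla_{W_O}f,W_O\rangle=f$ give
$$\langle\bar G^O(\Psi_t),W_O^t-W^*\rangle\ge\mathcal R(\Psi_t)-\mathbb E\,\ell(z_t^*)-\tfrac\lambda4\|W^*\|^2 .$$
Expand $\Gamma^2\|W_O^{t+1}-W^*\|^2$ and sum over $t<T_0$. The second martingale in (2) and the squared steps contribute at most $\iota$. Therefore
$$2\sum_{t<T_0}h_t\Big(\mathcal R(\Psi_t)-\mathbb E\,\ell(z_t^*)-\tfrac14\phi K_1A^2\Big)\le\Gamma^2\|W_O^0-W^*\|^2+\iota\le4K_1A^2+\iota .$$
Since $\tau_{T_0}\ge\tau=64K_1A^2/\theta$, some $t_0<T_0$ has $\mathcal R(\Psi_{t_0})\le\theta/16+O(\theta\tau^5\phi)$. By Lemma 3 the regularizer adds $O(\tau^2\phi)$. For large $C$ the total is at most $\theta/4$. ∎

## Appendix E. Convergence of the 0-1 Loss

For $0<a\le1$, let $\pi_a$ fix $W_Q,W_K$ and replace each row $w$ of $W_O$ by $w\|w\|/(\|w\|+a)$. Let $\pi_0$ be the identity. The map $\pi_a$ sends $\mathcal K$ into itself and preserves every activation pattern. Also
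$$\|\pi_a\Psi-\pi_{a'}\Psi\|\le\sqrt m\,|a-a'|.\tag{6}$$
On a row of length $n$, its Jacobian is
$$\frac n{n+a}I+\frac a{(n+a)^2}\,\frac{ww^\top}n,$$
read as $0$ at $w=0$. This matrix is symmetric, has eigenvalues in $[0,1]$, and is $O(1/a)$-Lipschitz in $w$.

**Lemma 6 (Descent after shrinking).** *Let $\Psi$ and $\Psi'=\Psi+\Delta$ lie in $\mathcal K$, and let $J$ be the Jacobian of $\pi_a$ at $\Psi$. Then*
$$F(\pi_a\Psi')\le F(\pi_a\Psi)+\langle\bar G(\Psi),J\Delta\rangle+\mathrm{poly}\cdot\big(a\|\Delta\|+\|\Delta\|^2/a\big).$$

*Proof.* Define $F^\circ$ like $F$, but on each prompt freeze the ReLU indicators at their values under $\Psi$. Then $F^\circ$ is smooth, with first and second derivatives at most $\mathrm{poly}$ on $\mathcal K$. Moreover $\nabla F^\circ(\Psi)=\bar G(\Psi)$ and $F^\circ(\pi_a\Psi)=F(\pi_a\Psi)$. The properties of $\pi_a$ give
$$\|\nabla F^\circ(\pi_a\Psi)-\bar G(\Psi)\|\le\mathrm{poly}\cdot a,\qquad\|\pi_a\Psi'-\pi_a\Psi-J\Delta\|\lesssim\|\Delta\|^2/a .$$
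Taylor's theorem at $\pi_a\Psi$ now gives the stated bound with $F^\circ(\pi_a\Psi')$ on the left.

It remains to unfreeze the indicators. Use primes for quantities under $\Psi'$. If indicator $i$ changes, then
$$|w_i'\cdot v'|\le|w_i'\cdot v'-w_i\cdot v|\le M:=\mathrm{poly}\cdot\|\Delta\|.$$
Before truncation, and given everything except the label noise, $w_i'\cdot v'$ is Gaussian. Its standard deviation is at least $\|w_i'\|/\mathrm{poly}$, because $\|p'\|_2\ge L^{-1/2}$. Truncation at most doubles probabilities. Hence $\mathbb P(|w_i'\cdot v'|\le M)\le\mathrm{poly}\cdot M/\|w_i'\|$. Since $\ell$ is $1$-Lipschitz,
$$F(\pi_a\Psi')-F^\circ(\pi_a\Psi')\le r\sum_{i:\,w_i'\ne0}\frac{\|w_i'\|}{\|w_i'\|+a}\cdot M\cdot\frac{\mathrm{poly}\cdot M}{\|w_i'\|}\le\mathrm{poly}\cdot\frac{\|\Delta\|^2}a.\qquad∎$$

**Proof of Theorem 5(a).** Put $a_t=(\gamma+t)^{-1/2}$ and $U_t=F(\pi_{a_t}\Psi_t)$. Let $J_t$ be the Jacobian of $\pi_{a_t}$ at $\Psi_t$. With $t_0$ from Lemma 5, we show by induction that
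$$F(\Psi_T)\le\theta/2\qquad\text{for all }T\ge t_0.\tag{7}$$
Suppose this holds for $t_0\le t<T$. Those iterates satisfy $\lambda\|\Psi_t\|^2\le1$. Steps have length at most $\mathrm{poly}/\gamma$, so $\Psi_T\in\mathcal K$ as well. The function $F$ is $\mathrm{poly}$-Lipschitz on $\mathcal K$. Lemma 6 and (6) therefore give, with $\bar G_t=\bar G(\Psi_t)$,
$$U_{t+1}-U_t\le-\eta_t\langle\bar G_t,J_t\bar G_t\rangle-\eta_t\langle N_t,J_t\bar G_t\rangle+\mathrm{poly}\cdot(\gamma+t)^{-3/2}.$$
The first term is nonpositive. The second sums to at most $\iota$ by (2). The third sums to at most $\mathrm{poly}/\sqrt\gamma$. Using (6) at both endpoints, we get $F(\Psi_T)\le\theta/4+\iota\le\theta/2$. This proves (7).

Since $\ell(z)\ge\log2$ for $z\le0$, undoing the truncation of the test prompt gives
$$\mathbb P_{\mathcal D_S}(ef\le0)\le\frac{\theta}{2\log2}+\frac\theta4\le\theta .$$
The events excluded by the training truncation, Lemma 2 and (2) have total probability at most $\delta+6\exp(-\gamma/P^C)$. ∎

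**Proof of Theorem 5(b).** Return to the original units. By (7), $\|\Psi_T\|^2\le1/\lambda$. So $\|W_K^\top W_Q\|_{\rm op}\le1/(2\lambda)$, and $g$ is $r\sqrt{m/\lambda}$-Lipschitz.

On a prompt without extra features, noise vectors of length at most $R_0$ change each attention score by at most $3uR_0/(2\lambda)$. They therefore change $v$ by at most $R_0(1+3uq/\lambda)$, and $f$ by at most $1/2$.

Fix a class. The probability of drawing this class with no extra features is
$$\frac1{2K_1}(1-1/K)^{(K-2)(L+1)}\ge\frac{\exp(-L-1)}{2K_1}.$$
We have $\mathcal R\le\theta/2\le\exp(-L-3)/(2K_1)$ and $\ell(1)>\exp(-2)$. Hence some truncated prompt of this kind has $ef>1$. Its noise vectors have length at most $R_0$, so its noise-free version has $ef>1/2$.

All noise-free balanced prompts of this class without extra features agree up to the order of the demonstrations, which does not affect $f$. Adding noise vectors of length at most $R_0$ to any of them leaves $ef>0$. The Gaussian tail and a union bound over the $2L+1$ noise vectors give the last assertion. ∎
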